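# Metropolis sampling in the localized phase: scaling profiles, anomalous exponents and critical collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** When rejections limit the convergence of the random walk Metropolis algorithm, the error is expected to collapse onto the point where rejection is most likely. For a smooth maximum of the rejection probability, the scaling form of this collapse was known in one solvable model. We prove it for general one-dimensional potentials, jump distributions and initial densities. The collapse is governed by an explicit coupling constant $g$. For $-1/4<g<2$, the decay exponent inside the localized phase is $(1+\sqrt{1+4g})/4$, and the profile is a combination of two Kummer functions. At a resonant transition point, the square root changes sign. For $g<-1/4$, localization is prevented by infinitely many relaxation modes, which we count. We also prove that a transition occurs in symmetric single wells when the jump distribution has a nondegenerate local minimum at zero. For a harmonic well with large V-shaped jumps, the exponent tends to half the golden ratio.

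## I. Introduction

The algorithm of Metropolis *et al.* [1] is more than seventy years old and remains a standard way of sampling a Gibbs distribution. Its speed depends on the amplitude $a$ of the attempted jumps. Small jumps give a diffusive relaxation that is understood in detail [2], and explicit convergence bounds exist for smooth, strongly convex potentials [3]. For large jumps, rejections become the bottleneck. When proposals do not depend on the current position, the convergence factor is known to equal the largest rejection probability [4,5].

For the random walk scheme, Chepelianskii, Majumdar, Schawe and Trizac [6] found a localization transition between the two regimes. Beyond a critical amplitude $a^*$, the deviation from equilibrium contracts as

$$\delta P_n(x)\simeq\Lambda^n n^{-\gamma}\varphi(x\sqrt n).\tag{1}$$

Their derivation concerns a flat box, parabolic jumps longer than the box, and a symmetric step as initial density. They obtained $\gamma=1/2$ from a generating function and $\varphi$ from a scaling ansatz. For other potentials the evidence was numerical, and the dependence of $\gamma$ on the model was left open. Later work solved the box with flat jumps, where the error gathers at the walls [7], and studied the optimization of the jump distribution [8].

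Here we prove (1) without solvability or symmetry assumptions, and we determine $\gamma$ and $\varphi$. The key observation is that the Master equation contains a hidden inverse-square potential. Such potentials are known to produce anomalous exponents in the heat equation [9] and a logarithmic accumulation of bound states [10], as in the Efimov effect [11]. Infinite discrete spectra have also been found for other integral perturbations of multiplication operators [12,13]. We borrow this picture, but our proofs do not rely on those results.

Section II sets up the problem. Section III states the main theorem and counts the relaxation modes. Section IV verifies the hypotheses for single wells, and Section V concludes. The proofs occupy five appendices.

## II. Master equation and the top of the singular continuum

We set $k_BT=1$. The walker lives on $\Omega$, which is the line or a bounded interval with hard walls. A jump from $y$ to $x$ is proposed with density $w(x-y)$ and accepted with probability $q(x,y)=\min(1,e^{U(y)-U(x)})$. The density obeys $P_{n+1}=FP_n$, where $F=R+S$ and

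$$Su(x)=\int_\Omega w(x-y)q(x,y)u(y)\,dy,\qquad R(x)=1-\int_\Omega w(y-x)q(y,x)\,dy .$$

Thus $R$ is the rejection probability. The equilibrium density is $P_\infty\propto e^{-U}$, and $\delta P_n=P_n-P_\infty$. We make three assumptions.

**(H1)** $U$ is real analytic on $\overline\Omega$. If $\Omega=\mathbb R$, then $U'(x)\to\pm\infty$ as $x\to\pm\infty$. The density $w$ is even. Outside a finite symmetric set $B\ni0$, it is $C^3$, and it is bounded and integrable together with its three derivatives.

**(H2)** $R$ has a unique nondegenerate maximum inside $\Omega$. We put this point at the origin and set $U(0)=0$. Precisely, $R(0)=r_0$, $R'(x)=-2r_2x+O(x^2)$ with $r_2>0$, and $\sup_{|x|>r}R<r_0$ for every $r>0$.

**(H3)** No wall belongs to $B$. Unless $U$ is constant, each zero $y\ne0$ of $U$ in $\overline\Omega$ is simple and lies outside $B$.

The last assumption only excludes coincidences. The potential need not be even or convex.

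By detailed balance, $F$ is self-adjoint for $\langle u,v\rangle=\int\bar u v\,e^U$, whose norm we denote by $\|\cdot\|$. Errors belong to the invariant space

$$\mathcal H=\Big\{u:\ \|u\|<\infty,\ \int u=0\Big\}.$$

Let $\Lambda$ be the spectral radius of $F$ on $\mathcal H$. Since $S$ is compact (Appendix A), Weyl's theorem identifies the essential spectrum with the closed range of $R$, the "singular continuum" of [6]. Let $\mathcal N$ be the number of eigenvalues of $F|_{\mathcal H}$ above it. Localization means $\mathcal N=0$.

Put $V=r_0-R$ and $\|u\|_V^2=\langle u,Vu\rangle$, and define

$$Q(u)=\langle u,(r_0-F)u\rangle,\qquad \Theta=\sup_{u\in\mathcal H}\frac{\langle u,Su\rangle}{\|u\|_V^2}.$$

Since $Q(u)=\|u\|_V^2-\langle u,Su\rangle$, localization is equivalent to $\Theta\le1$. This is the Birman–Schwinger principle. We call $\Theta<1$ *strictly localized* and $\Theta=1$ *critical*. The form $Q$ extends to the completion $\mathcal X$ of $\mathcal H$ for $\|\cdot\|_V$ (Appendix A). A *resonance* is an element of the kernel of $Q$ that lies in $\mathcal X$ but not in $\mathcal H$.

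## III. Collapse of the error and number of relaxation modes

Let $B^*=(B\cap\Omega)\setminus\{0\}$, and let $j_b=w(b^+)-w(b^-)$. The coupling constant is

$$g=\frac1{r_2}\left[2w'(0^+)-w(0)\,|U'(0)|-\sum_{b\in B^*}\frac{j_b^2\,e^{-|U(b)|}}{r_0-R(b)}\right].\tag{2}$$

We call a density $P_0$ *admissible* if it is bounded, has $\|P_0\|<\infty$, and is $C^2$ near $0$ and near $B^*$. The scaling form reads

$$\delta P_n(x)=r_0^{\,n}\,n^{-\gamma}\Big[\mathcal A_e\;{}_1F_1\big(\gamma+\tfrac12;\tfrac12;-z^2\big)+\mathcal A_o\,z\;{}_1F_1\big(\gamma+1;\tfrac32;-z^2\big)+o(1)\Big],\tag{3}$$

where $z=x\sqrt{nr_2/r_0}$ and the $o(1)$ is uniform in $x\in\Omega$.

**Theorem 1.** *Assume (H1)–(H3) and $\inf\operatorname{spec}F>-r_0$.*

*(i) Let $\Theta<1$ and $-1/4<g<2$. Then (3) holds for every admissible $P_0$, with*

$$\gamma=\frac{1+\sqrt{1+4g}}4 .$$

*The pair $(\mathcal A_e,\mathcal A_o)$ is linear in $\delta P_0$, and its possible values fill a neighbourhood of the origin in $\mathbb R^2$.*

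*(ii) Let $\Theta=1$ and $-1/4<g<3/4$, and suppose that the kernel of $Q$ is spanned by one resonance $\psi$. For every admissible $P_0$ with $\langle\psi,\delta P_0\rangle\ne0$, Eq. (3) holds with $(\mathcal A_e,\mathcal A_o)\ne(0,0)$ and*

$$\gamma=\frac{1-\sqrt{1+4g}}4 .$$

The proof is in Appendix C, where the overlap $\langle\psi,\delta P_0\rangle$ is defined by continuity. By (i), the exponent is sharp. Moreover, the error does not in general become symmetric, even when $U$ is even.

The model solved in [6] has $U=0$ on $(-1,1)$ and $w=w_0+w_2\eta^2$ on $[-2,2]$, with $w_2>0$. There $\langle u,Su\rangle=-2w_2|\int xu|^2\le0$ on $\mathcal H$, so $\Theta<1$. Also $F\ge2R-1\ge0$ and $g=0$. We recover $\gamma=1/2$, and

$${}_1F_1(1;\tfrac12;-z^2)=1-2ze^{-z^2}\int_0^ze^{y^2}dy$$

is the Dawson profile found there. Theorem 1 proves that ansatz and adds the odd profile $ze^{-z^2}$.

The following picture explains (2), although the proof does not use it. After a Fourier transform, $V\simeq r_2x^2$ becomes the kinetic energy $-r_2\partial_k^2$. A kink $|x-y|$ in the kernel becomes a potential proportional to $1/k^2$. The first two terms of (2) come from the kink of $w$ and from that of the acceptance rule. A discontinuity of $w$ gives an oscillating tail $\sin(kb)/k$, which acts at second order as an attractive $1/k^2$ potential, as for Schrödinger operators [14]. The result is $-\partial_k^2+g/k^2$, whose nature changes at the Hardy constant $g=-1/4$.

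**Theorem 2.** *Assume (H1)–(H3). If $g>-1/4$, then $\mathcal N<\infty$. If $g<-1/4$, the number $N(\varepsilon)$ of eigenvalues above $r_0+\varepsilon$ satisfies*

$$N(\varepsilon)\sim\frac{\sqrt{-1-4g}}{2\pi}\,\log\frac1\varepsilon\qquad(\varepsilon\to0).$$

The proof is in Appendix B. In particular, the sum over discrete modes, taken to be finite in [6,7], can be infinite.

## IV. Localization in single-well potentials

We now write $w(\eta)=f(\eta/a)/a$ and vary $a$.

**Theorem 3.** *Let $U$ and $f$ satisfy (H1) on $\Omega=(-L,L)$, $L\le\infty$. Suppose that $U$ is even and nondecreasing on $[0,L)$, that $U(0)=0<U''(0)$, and that $U'$ grows at most polynomially. Suppose that*

$$f(z)=f_0+f_k|z|^k+O(|z|^{k+1}),\qquad k\in\{1,2\},\quad f_k>0 .$$

*Then $\mathcal N\ge1$ for small $a$, while all the hypotheses of Theorem 1(i) hold for large $a$. Hence $a^*=\sup\{a:\mathcal N\ge1\}$ is positive and finite. As $a\to\infty$,*

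$$g\to\frac{2}{1+U''(0)\int_0^Lxe^{-U(x)}dx}\quad\text{if }f_0=0,\ k=1,\qquad g\to0\quad\text{otherwise.}$$

The proof is in Appendix D.

The sign of $f_k$ matters. Let $\chi$ be the uniform density on a small interval around the maximum of $R$, again placed at $0$. If $R$ is differentiable there, then $\langle\chi,V\chi\rangle\to0$ as the interval shrinks. Therefore

$$Q(\chi-P_\infty)\to(1-r_0)P_\infty(0)-w(0)\le\int wP_\infty-w(0).\tag{4}$$

For $f_k<0$ and large $a$, the right-hand side is negative, which excludes localization at the origin. On the line, it is also negative whenever $w(0)=\max w$.

We illustrate these results with $U=x^2/2$, for which Eq. (D4) gives $r_2=\frac12\int w(y)y^2e^{-y^2/2}dy$.

**V-shaped jumps.** For $w=|\eta|/a^2$ on $|\eta|<a$, studied in [6,8], localization holds for large $a$, with

$$g=\frac{2-2e^{-a^2/2}/[R(0)-R(a)]}{2-(a^2+2)e^{-a^2/2}} .$$

The exponent varies continuously with $a$ and tends to $(1+\sqrt5)/4$.

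**Exponential jumps.** For $w=e^{-|\eta|/a}/(2a)$, assumption (H2) holds when $a\ge3$ (Appendix E), and

$$g=-2\Big/\Big(a\int_0^\infty y^2e^{-y/a-y^2/2}dy\Big).$$

This increases with $a$ and crosses $-1/4$ at $a_E\simeq7.80$. Hence $\mathcal N=\infty$ for $3\le a<a_E$, and $1\le\mathcal N<\infty$ for $a>a_E$.

**Flat jumps.** For $w=1/(2a)$ on $|\eta|<a$ and $a\ge3$, the differentiable function $R$ attains its maximum, because $R(0)>1/2=R(\pm\infty)$. Equation (4) gives $\mathcal N\ge1$. The change seen numerically in [6] at $a\simeq3.33$ is therefore not an exact localization transition.

If walls are added at $\pm L$ with $2L<a$, the flat-jump model becomes exactly critical, and Theorem 1(ii) gives $\gamma=0$ (Appendix D). This suggests that the value $\gamma=0$ measured in [6] reflects the proximity of a critical point.

## V. Conclusions

The collapse of the Metropolis error at a smooth maximum of the rejection probability is controlled by the single number (2). The exponent $1/2$ and the Dawson profile belong to the strictly localized models with $g=0$. Kinks and discontinuities of the kernel shift the exponent continuously, and can create infinitely many slow modes.

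Our analysis leaves open the cases $g=-1/4$ and $g\ge2$, critical points outside Theorem 1(ii), and higher dimensions. We have not shown that the localized phase is a single interval of $a$, nor located the optimal amplitude.

## Appendix A: The Master equation near the most rejecting point

### 1. Preliminaries

Under (H1), $R$ is locally Lipschitz. The operator $S$ is unitarily equivalent to the kernel $w(x-y)e^{-|U(x)-U(y)|/2}$ on $L^2(dx)$. The part with $|x|,|y|\le N$ is Hilbert–Schmidt. On the line, dominated convergence gives

$$\int w(\eta)e^{-|U(x+\eta)-U(x)|/2}d\eta\to0\qquad(|x|\to\infty).$$

By the Schur test, the remaining part tends to zero in norm as $N\to\infty$. Thus $S$ is compact.

By (H2), $V\asymp\min(x^2,1)$. A narrow bump of unit mass at the origin has small norm $\|\cdot\|_V$, so $\mathcal X=L^2(Ve^Udx)$. For $u\in\mathcal X$, put

$$Z(x)=\int_{y<x}u\quad(x<0),\qquad Z(x)=-\int_{y>x}u\quad(x>0).$$

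For $u\in\mathcal H$, this is a continuous primitive of $u$.

Let $I=[-\delta,\delta]$, with $\delta$ small. In particular, the intervals $b+4I$, $b\in B$, are disjoint and avoid the walls. The Cauchy–Schwarz inequality and Hardy's inequality $\int_0^\delta|\int_x^\delta u|^2dx\le4\int_0^\delta x^2|u|^2dx$ give

$$\|Z\|_{L^2(I)}+\sup_{2I}|x|^{1/2}|Z(x)|+\|u\|_{L^1(\Omega\setminus I)}\le C\|u\|_V .$$

### 2. Local structure of the kernel

We write $c(u)$ for any bounded linear functional on $\mathcal X$. We write $E(x)$ for any remainder that is linear in $u$ and satisfies

$$|E(x)|\le C\Big[|x|\big(\|u\|_V+|Z(x)|+|Z(\tilde x)|\big)+\int_{|y|<2|x|}|Z|+\int_{D_x}|u|\Big].\tag{A1}$$

Here $|x|/2\le|\tilde x|\le2|x|$, and $D_x\subset\Omega\setminus I$ has measure $O(|x|)$. In particular, $|E(x)|\le C|x|^{1/2}\|u\|_V$. Set $\mu=2w'(0^+)-w(0)|U'(0)|$.

**Lemma 1.** *For $u\in\mathcal H$, $x\in I$ and $b\in B^*$,*

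$$Su(b+x)=j_bq(b,0)Z(x)+c(u)+E(x),\tag{A2}$$

$$(Su)'(x)=\mu Z(x)-\sum_{b\in B^*}j_bq(x,b+x)u(b+x)+c(u)+E(x).\tag{A3}$$

*For $x$ outside the intervals $b+I$, $b\in B^*$,*

$$|S(u1_I)(x)|\le Ce^{-U(x)}\|u\|_V,\qquad |Su(x)|\le C\|u\|_V.\tag{A4}$$

*Proof.* For such $x$, the function $y\mapsto w(x-y)q(x,y)$ has size and Lipschitz constant $O(e^{-U(x)})$ on $I$. Integration by parts gives the first bound in (A4). The $L^1$ bound outside $I$ then gives the second.

The function $Su$ is locally absolutely continuous. On differentiating it, the jumps of $w$ produce the sum in (A3), since $j_{-b}=-j_b$. It remains to evaluate $\int k(x,y)u(y)dy$ for three kernels:

$$k_b=w(b+x-y)q(b+x,y),\qquad k_1=w'(x-y)q(x,y),$$

$$k_2=-U'(x)1_{\{U(y)<U(x)\}}w(x-y)q(x,y).$$

Suppose first that $U'(0)=0$. By analyticity, the indicator in $k_2$ can jump on $I$ only at $y=x$ and at one other point $\tilde x$ as in (A1). Since $U'(x)=O(x)$, integration by parts on $I$ shows that the whole contribution of $k_2$ is a remainder.

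In every other case, $k(x,\cdot)$ is Lipschitz on $I$ apart from a jump at $y=x$. Therefore

$$\int_Ik(x,y)u(y)dy=\big[k(x,y)Z(y)\big]_{y=-\delta}^{\delta}+m(x)Z(x)-\int_I\partial_yk(x,y)Z(y)dy,$$

where $m(x)=k(x,x^-)-k(x,x^+)$. Up to $O(x)$, this equals $j_bq(b,0)$, $2w'(0^+)$ and $-w(0)|U'(0)|$ for the three kernels.

For $2|x|<|y|\le\delta$, the difference $U(y)-U(x)$ has the sign of $U(y)$. Also $q(b+x,y)$ is smooth, by (H3). In this region, $k$ and $\partial_yk$ thus differ by $O(x)$ from their values at $x=0$. Both are bounded elsewhere on $I$. The first and last terms above are consequently $c(u)+E(x)$.

For $y\notin I$, we have $k(x,y)-k(0,y)=O(x)$ unless the argument of $w$ crosses a point of $B$ or, for $k_2$, $U(y)$ lies between $0$ and $U(x)$. By (H3), these exceptional $y$ form a set $D_x$ of measure $O(|x|)$. ∎

It follows that $S$ extends to a bounded map $\mathcal X\to L^2(e^Udx)$. Lemma 1 extends to $\mathcal X$ by continuity.

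### 3. Reduction to a Sturm–Liouville form

Put $\tau_b=j_bq(b,0)/V(b)$. Since $q(0,b)q(b,0)=e^{-|U(b)|}$,

$$r_2g=\mu-\sum_{b\in B^*}j_bq(0,b)\tau_b .\tag{A5}$$

Define $\tilde u=0$ on $I$, $\tilde u(b+x)=u(b+x)-\tau_bZ(x)$ for $x\in I$ and $b\in B^*$, and $\tilde u=u$ elsewhere.

**Lemma 2.** *There is a compact quadratic form $\mathcal C$ on $\mathcal X$ such that*

$$Q(u)=\int_I\big(Ve^U|Z'|^2+r_2g|Z|^2\big)+\|\tilde u\|_V^2+\mathcal C(u).\tag{A6}$$

*Proof.* A linear map $T$ satisfying $|Tu(x)|\le\phi(x)\|u\|_V$, with $\phi$ square integrable, is Hilbert–Schmidt. This applies on $I$ to $E$, $xZ$ and $Su$. By (A4) and the compactness of $S$, the part of $\langle u,Su\rangle$ outside all the intervals $b+I$, $b\in B$, is also compact.

On $b+I$, use (A2) and $e^{U(b)}q(b,0)=q(0,b)$. On $I$, write $u=Z'$, integrate by parts and use (A3). Lipschitz coefficients multiplying $Z$ may be frozen at $x=0$, because $u\mapsto xZ$ is compact. Modulo compact forms, this gives

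$$\langle u,Su\rangle=-\mu\int_I|Z|^2+2\sum_bj_bq(0,b)\operatorname{Re}\int_I\overline{Z(x)}\,u(b+x)\,dx .$$

Completing the square on each $b+I$ and using (A5) gives (A6). ∎

## Appendix B: Counting the discrete modes

Fix a small $\eta>0$. Take $\delta$ such that $|Ve^U-r_2x^2|\le\eta r_2x^2$ on $I$. When $Z(\pm\delta)=0$, Hardy's inequality shows that $r_2\int_Ix^2|Z'|^2+\|\tilde u\|_V^2$ is equivalent to $\|u\|_V^2$.

A compact form is arbitrarily small on a suitable subspace of finite codimension. Hence there is a closed subspace of finite codimension in $\mathcal X$ on which $Z(\pm\delta)=0$ and $Q_-\le Q\le Q_+$, where

$$Q_\pm(u)=r_2\int_I\big[(1\pm2\eta)x^2|Z'|^2+g|Z|^2\big]+(1\pm\eta)\|\tilde u\|_V^2 .$$

If $g>-1/4$, Hardy's inequality gives $Q\ge c\|\cdot\|_V^2$ on this subspace for small $\eta$. Thus $\mathcal N<\infty$. If also $Q\ge0$, it follows that $\ker Q$ is finite-dimensional and that $Q$ is coercive on its orthogonal complement in $\mathcal X$.

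Now let $g<-1/4$. The number $N(\varepsilon)$ is the largest dimension of a subspace of $\mathcal H$ on which $Q(u)+\varepsilon\|u\|^2<0$.

- For an upper bound, use $Q_-$, drop $\tilde u$, and note that $\|u\|^2\ge c\int_I|Z'|^2$.
- For a lower bound, take $Z\in H^1_0(I)$ with $\int_IZ=0$. Define $u$ by $u=Z'$ on $I$ and $\tilde u=0$. Then $u\in\mathcal H$, its primitive on $I$ is $Z$, and $\|u\|^2\le C\int_I|Z'|^2$. Use $Q_+$.

Up to additive constants independent of $\varepsilon$, $N(\varepsilon)$ therefore lies between the negative indices on $H_0^1(I)$ of two forms

$$\int_I\big[(x^2+\kappa^2)|Z'|^2+g_\pm|Z|^2\big],\qquad g_\pm=\frac g{1\pm2\eta},\quad\kappa^2\asymp\varepsilon .$$

The substitution $x=\kappa\sinh t$, $Z=y/\sqrt{\cosh t}$ turns these into

$$\kappa\int\Big[|y'|^2+\Big(g_\pm+\frac14+\frac1{4\cosh^2t}\Big)|y|^2\Big]dt$$

on an interval of length $\log(1/\varepsilon)+O(1)$. By Sturm comparison, the index is asymptotic to $\pi^{-1}\sqrt{-g_\pm-1/4}\,\log(1/\varepsilon)$. Letting $\eta\to0$ proves Theorem 2.

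## Appendix C: Proof of the scaling form

Put $s=(1+\sqrt{1+4g})/2$, so that $s(s-1)=g$ and $1/2<s<2$. Fix $\sigma$ with

$$\max(1/2,s-1)<\sigma<\min(1,s).$$

Throughout, $\zeta\to0$ in the sector $|\arg\zeta|\le3\pi/4$. We set $\kappa=\sqrt{\zeta/r_2}$ and $\rho=|x|+|\kappa|$. On $I$, both $|V+\zeta|$ and $|x^2+\kappa^2|$ are comparable to $\rho^2$.

For $v\in\mathcal H$ absolutely continuous on $I$, let $\|v\|_\sigma$ be the smallest $N$ such that $\|v\|\le N$, $\sup|v|\le N$, and

$$|v'(x)-v_0|\le N|x|^\sigma,\qquad|v(b+x)-v_b|\le N|x|^\sigma\qquad(x\in I,\ b\in B^*)$$

for some constants $|v_0|,|v_b|\le N$. For admissible $P_0$ and small $\delta$, $\|\delta P_0\|_\sigma$ is finite. Integration by parts on $I$ gives $|\langle u,v\rangle|\le C\|u\|_V\|v\|_\sigma$ for $u\in\mathcal H$. This defines the pairing for $u\in\mathcal X$.

### 1. The local form of the resolvent

The equation $((1+z^2)\Phi)''=g\Phi$ has the solutions

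$$\Phi_e={}_2F_1\big(1-\tfrac s2,\tfrac{s+1}2;\tfrac12;-z^2\big),\qquad\Phi_o=z\;{}_2F_1\big(\tfrac{3-s}2,\tfrac{s+2}2;\tfrac32;-z^2\big),$$

as their power series show. We use the standard asymptotic formula [15]

$${}_2F_1(\nu,\nu';c;-z^2)\sim\frac{\Gamma(c)\Gamma(\nu'-\nu)}{\Gamma(\nu')\Gamma(c-\nu)}\,z^{-2\nu}\qquad(0<\nu<\min(\nu',c)),$$

valid as $z\to\infty$ with $|\arg z|\le3\pi/8$. It gives

$$|\Phi_{e,o}(z)|\le C(1+|z|)^{s-2},\qquad\int_0^z\Phi_e\sim C_ez^{s-1},\qquad\Phi_o(z)\sim C_oz^{s-2},$$

with $C_e,C_o>0$. Here $\int_0^z\Phi_e=z\,{}_2F_1(1-\frac s2,\frac{s+1}2;\frac32;-z^2)$. The bound on $\Phi_e$ holds because the exponents of the differential equation at infinity are $s-2$ and $-s-1$.

To extract the amplitudes, define the following bounded functionals on $\mathcal X$:

$$T_r^e(u)=\frac{Z(r)-Z(-r)}{2C_er^{s-1}},\qquad T_r^o(u)=\frac{\int_{r/2}^r[u(x)-u(-x)]dx}{2C_o\int_{r/2}^rx^{s-2}dx}.$$

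**Lemma 3.** *Let $G_\zeta\in\mathcal H$ solve $(r_0+\zeta-F)G_\zeta=v_\zeta$. Suppose that $\|v_\zeta\|_\sigma+\|G_\zeta\|_V\le1$ and that $G_\zeta\to G_0$ weakly in $\mathcal X$. Then*

$$G_\zeta(x)=\kappa^{s-2}[\alpha_\zeta\Phi_e+\beta_\zeta\Phi_o](x/\kappa)+O(\rho^{\sigma-1})\quad\text{on }I,\tag{C1}$$

*and $G_\zeta=O(|\kappa|^{\sigma-1})$ outside $I$. Moreover,*

$$(\alpha_\zeta,\beta_\zeta)\to(\alpha,\beta)=\lim_{r\to0}\big(T_r^e(G_0),T^o_r(G_0)\big),\qquad|\alpha|+|\beta|\le C.$$

*Proof.* Write $G=G_\zeta$, so that $(V+\zeta)G=v_\zeta+SG$. For each $\zeta$, the number $M=1+\sup_I\rho^{2-\sigma}|G|$ is finite. We first prove (C1) with error $O(M\rho^{\sigma-1})$, and then bound $M$.

Integrating inward from $\pm\delta$ gives $|Z|\le CM\rho^{\sigma-1}$. By Lemma 1, $|G(b+x)|\le C(1+|Z(x)|)$, and $G$ is uniformly bounded elsewhere outside $I$. Inserting these bounds in (A1) gives $|E(x)|\le CM|x|^\sigma$. Equation (A2) now yields

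$$G(b+x)=\tau_bZ(x)+\text{const}+O(M\rho^\sigma).$$

Here and below, "const" is independent of $x$ and bounded in $\zeta$. By (A3) and (A5),

$$((V+\zeta)G)'=r_2gZ+\text{const}+O(M\rho^\sigma).$$

The ratio $(x^2+\kappa^2)/(V+\zeta)$ equals $1/r_2+O(\rho)$ and has bounded derivative. Hence $W=(x^2+\kappa^2)G$ and $Y=gZ+\text{const}$ satisfy

$$W'=Y+O(M\rho^\sigma),\qquad Y'=\frac{gW}{x^2+\kappa^2}.$$

Take $x>0$; the other side is symmetric. In the variable $\log\rho$, the vector $(W,\rho Y)$ obeys a linear system with forcing $O(M\rho^{1+\sigma})$ and matrix

$$\begin{pmatrix}0&1\\g&1\end{pmatrix}+O(|\kappa|/\rho).$$

The constant matrix has eigenvalues $s$ and $1-s$, and the correction has bounded integral. By Gronwall's lemma, the propagator from $\rho_1$ to $\rho_2>\rho_1$ is $O((\rho_2/\rho_1)^s)$. Since $1+\sigma>s$, the forced solution with zero data at $x=0$ has $W=O(M\rho^{1+\sigma})$. Homogeneous solutions correspond to $\Phi_e$ and $\Phi_o$. This proves (C1) with error $O(M\rho^{\sigma-1})$.

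Applying $T^e_r$ gives, as $\kappa/r\to0$,

$$T_r^e(G)=(1+o(1))\alpha_\zeta+O(Mr^{1+\sigma-s}),\tag{C2}$$

with a constant independent of $r$. The same holds for $T_r^o$ and $\beta_\zeta$. Thus $|\alpha_\zeta|+|\beta_\zeta|\le C_r+CMr^{1+\sigma-s}$ for small $\kappa/r$.

Since $s>\sigma$, it follows that $\rho^{2-\sigma}|G|\le C_r+CMr$ for $|x|\le r$. For $r<|x|\le\delta$, Eq. (A4) gives $|G|\le C_r$. Hence $M\le C_r+CMr$. Choosing $r$ small bounds $M$, and therefore $\alpha_\zeta$ and $\beta_\zeta$.

Finally, $T_r^e(G_\zeta)\to T_r^e(G_0)$ for each $r$. By (C2), every limit point of $\alpha_\zeta$ lies within $Cr^{1+\sigma-s}$ of $T_r^e(G_0)$. Letting $r\to0$ proves convergence. The same argument applies to $\beta_\zeta$. ∎

### 2. The strictly localized phase

Let $v=\delta P_0$ and $G_\zeta=(r_0+\zeta-F)^{-1}v$. Then $Q(G_\zeta)+\zeta\|G_\zeta\|^2=\langle G_\zeta,v\rangle$. Since $Q\ge0$ and $\zeta$ stays in the sector,

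$$Q(G_\zeta)+|\zeta|\,\|G_\zeta\|^2\le C\|v\|_\sigma\|G_\zeta\|_V .\tag{C3}$$

For $\Theta<1$, this bounds $\|G_\zeta\|_V$ and gives $\|\zeta G_\zeta\|\to0$. Any weak limit $G_0$ therefore solves $Q(u,G_0)=\langle u,v\rangle$ for all $u\in\mathcal X$. This solution is unique by coercivity. Lemma 3 applies and, since $s-2<\sigma-1<0$, gives

$$G_\zeta(x)=\kappa^{s-2}\big([\alpha\Phi_e+\beta\Phi_o](x/\kappa)+o(1)\big)\tag{C4}$$

uniformly on $\Omega$. The numbers $\alpha,\beta$ are real, linear in $v$, and bounded by $C\|v\|_\sigma$.

Now write $\delta P_n=\frac1{2\pi i}\oint(r_0+\zeta)^nG_\zeta\,d\zeta$. The contour consists of the arc $|\zeta|=1/n$ in the sector, the two boundary rays up to a small fixed modulus, and an arc $|r_0+\zeta|=r_1<r_0$ passing to the left of the spectrum. This last arc exists because $\inf\operatorname{spec}F>-r_0$. On it, $G_\zeta=(v+SG_\zeta)/(V+\zeta)$ is uniformly bounded, so it contributes $O(r_1^n)$.

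On the rest of the contour, $|1+\zeta/r_0|^n\le Ce^{-cn|\zeta|}$. Rescale $\zeta$ by $1/n$. By dominated convergence, we may drop the $o(1)$ in (C4), replace $(1+\zeta/r_0)^n$ by $e^{n\zeta/r_0}$, and extend the rays to infinity. The error is $o(r_0^nn^{-s/2})$, uniformly in $x$.

Put $\lambda=\kappa^2$ and $t=nr_2/r_0$. Moving the contour into $|\lambda|>x^2$ and applying Hankel's formula term by term gives

$$\frac1{2\pi i}\int e^{t\lambda}\lambda^{-\nu}\,{}_2F_1(\nu,\nu';c;-x^2/\lambda)\,d\lambda=\frac{t^{\nu-1}}{\Gamma(\nu)}\,{}_1F_1(\nu';c;-tx^2).\tag{C5}$$

Take $\nu=1-s/2$ for the even part and $\nu=(3-s)/2$ for the odd part. We obtain (3) with $\gamma=s/2$. The amplitudes $\mathcal A_e,\mathcal A_o$ are fixed positive multiples of $\alpha,\beta$.

### 3. Independence of the amplitudes

Choose $Z$ smooth away from $0$, supported inside $I$, with $\int_IZ=0$. Near $0$, take either $Z=\operatorname{sgn}(x)|x|^{s-1}$ or $Z=|x|^{s-1}$. If $s=1$, replace the second choice by $\log|x|$. In each case, $(x^2Z')'-gZ$ is constant near $0$.

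Define $u\in\mathcal X$ by $u=Z'$ on $I\setminus\{0\}$ and $\tilde u=0$, and put $v=Vu-Su$. By density, $v\in\mathcal H$ and $Q(\cdot,u)=\langle\cdot,v\rangle$.

Fix $\sigma<\sigma'<\min(1,s)$. The remainders (A1) are $O(|x|^{\sigma'})$. Also $Vu$ is continuous at $0$, and $(Vu)'=r_2gZ+\text{const}+O(|x|^{\sigma'})$. By (A2), (A3) and (A5), the terms in $Z$ cancel in both $v(b+x)$ and $v'(x)$. Hence $\|v\|_{\sigma'}<\infty$. Since $u$ has compact support, (A4) also gives $|v|\le CP_\infty$.

For this datum, $G_0=u$. Evaluating $T_r^e$ and $T_r^o$ shows that the first choice gives $\alpha\ne0=\beta$, and the second gives $\alpha=0\ne\beta$.

Using a cutoff of width $\varepsilon$, replace $v$ by its affine approximation near $0$ and by $v_b$ near each $b$. Restore zero mass with a multiple of $P_\infty$. The change is $O(\varepsilon^{\sigma'-\sigma})$ in $\|\cdot\|_\sigma$, so the two amplitude vectors remain independent. Adding small linear combinations of these two data to $P_\infty$ gives admissible densities. This completes the proof of (i).

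### 4. The critical point

Take $\psi$ real and put $\omega=\langle\psi,v\rangle\ne0$. Then $\|G_\zeta\|_V\to\infty$. Otherwise, some weak limit would satisfy $0=Q(\psi,G_0)=\omega$.

Decompose $G_\zeta=c_\zeta\psi+G_\zeta^\perp$ orthogonally in $\mathcal X$. Appendix B and (C3) give $\|G_\zeta^\perp\|_V^2\le C\|G_\zeta\|_V$. Thus $|c_\zeta|\to\infty$ and $G_\zeta/c_\zeta\to\psi$. Lemma 3 applies to $G_\zeta/c_\zeta$, with real amplitudes $(\alpha,\beta)$.

These amplitudes cannot both vanish. Otherwise (C1) would give $\psi=O(|x|^{\sigma-1})$ and $Z(r)-Z(-r)\to0$. Since $\sigma>1/2$, this would put $\psi$ in $\mathcal H$.

To find $c_\zeta$, consider $m(\zeta)=\langle v,G_\zeta\rangle\sim\omega c_\zeta$. By the resolvent identity and (C1),

$$-m'(\zeta)=\int G_\zeta^2\,e^U\sim J\,c_\zeta^2\,\kappa^{2s-3},\qquad J=\int_{\mathbb R}(\alpha\Phi_e+\beta\Phi_o)^2dz>0 .$$

Indeed, $g<3/4$ means $s<3/2$, so $J$ converges and the line $z=x/\kappa$ can be rotated to the real axis. The remainder in (C1), and the part of $G_\zeta/c_\zeta$ outside $I$, stay bounded in $\|\cdot\|$ and are negligible.

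Therefore $(1/m)'\sim J\omega^{-2}\kappa^{2s-3}$. Since $1/m\to0$, integration along rays gives $c_\zeta\sim c\,\kappa^{1-2s}$ with $c\ne0$. Thus (C4) holds with $\kappa^{s-2}$ replaced by $c\,\kappa^{-s-1}$. Repeat the contour argument, taking $\nu=(s+1)/2$ and $\nu=(s+2)/2$ in (C5). This gives (3) with $\gamma=(1-s)/2$ and proves (ii).

## Appendix D: Large jumps in a single well

Write $p=e^{-U}\le1$, $A=1-R$ and $\varepsilon=a^{-k-1}$. For real $u=hp$,

$$\mathcal E(h)=\langle u,(1-F)u\rangle=\frac12\iint w(x-y)\min(p(x),p(y))\,[h(x)-h(y)]^2dx\,dy .$$

As $a\to0$, $\mathcal E(h)\to0$ for bounded continuous $h$. Short jumps towards the origin are accepted with probability tending to one, so $\limsup_{a\to0}\sup R\le1/2$. Hence $\mathcal N\ge1$ for small $a$.

For large $a$, put $\ell=L$ if $L<\infty$, and $\ell=\log a$ otherwise. Let $\|h\|_*^2=\int(1-p)h^2p$, and note that $1-p\asymp\min(x^2,1)$. We prove

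$$\mathcal E(h)-A(0)\int h^2p\ge c\,\varepsilon\|h\|_*^2\qquad\text{whenever }\int_{-\ell}^{\ell}hp=0 .\tag{D1}$$

Constants are independent of $a$. We first treat the problem with walls at $\pm\ell$, where even and odd functions decouple. For large $a$, $w$ is nondecreasing on $[0,2\ell]$.

### 1. Even functions

For $0<x<y<\ell$,

$$w(y-x)+w(y+x)\ge2w(y)-C\varepsilon x^2/a .$$

This follows from $w''=O(a^{-3})$ if $k=1$, and from convexity if $k=2$. The error term contributes $O(\ell^3\varepsilon/a)\|h\|_*^2$. Up to this error, the left side of (D1) is at least $4\int_{[0,\ell)}K_t\,dw(t)$. Here the positive measure $dw$ includes an atom $w(0)$ at $0$, and

$$K_t=\int_t^\ell p(y)\int_0^y[h(x)-h(y)]^2dx\,dy-\Pi_t\int_0^\ell h^2p,\qquad\Pi_t=\int_t^\ell p .$$

Introduce the tail average $m_t=\Pi_t^{-1}\int_t^\ell hp$, as in the diagonalization of the independence sampler [4]. Split $dx=p\,dx+(1-p)dx$, expand around $m_t$, and use $m_0=0$. This gives

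$$K_t=\Pi_t\Pi_0m_t^2+(\Pi_0-\Pi_t)\int_t^\ell(h-m_t)^2p+\int_t^\ell p(y)\int_0^y(1-p(x))[h(x)-h(y)]^2dx\,dy .\tag{D2}$$

Thus $K_t\ge0$. The last term is at least $\Pi_t\int_0^t(1-p)(h-m_t)^2$. Consequently $K_t\ge c\|h\|_*^2$ for $t\in[t_0,2t_0]$, where $t_0=\min(1,L)/3$. Since $w(2t_0)-w(t_0)\ge c\varepsilon$, (D1) follows for even $h$.

Test this inequality on normalized even functions of mean zero concentrating at $\pm x$. By compactness of $S$,

$$A(x)-A(0)\ge c\,\varepsilon\,(1-p(x)).\tag{D3}$$

### 2. Odd functions

For odd $h$, the left side of (D1) equals

$$\int[A(x)-A(0)]h^2p+2\iint_{[0,\ell]^2}[w(x+y)-w(x-y)]\min(p(x),p(y))\,h(x)h(y)\,dx\,dy .$$

Up to $O(\varepsilon\ell xy/a)$, the last bracket is $2f_1\varepsilon\min(x,y)$ if $k=1$, and $4f_2\varepsilon xy$ if $k=2$. These kernels are positive semidefinite, as is $\min(p(x),p(y))$. So are their products, by Schur's theorem. The error is $O(\ell^4\varepsilon/a)\|h\|_*^2$, and (D3) proves (D1).

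### 3. Removing the walls

Let $L=\infty$. We call a quantity *negligible* if it is $O(a^{-N})$ for every $N$. Since $U'\to\infty$, this applies to $p(\ell/4)$, to $\int_{\ell/4}^\infty p$, and to $\sup_{x\ge\ell/2}p(x+\ell/4)/p(x)$.

Put $\phi(x)=\int_{|y|>\ell}w(y-x)p(y)dy$. Removing the walls increases $A(0)\int h^2p$ by

$$\phi(0)\int_{|x|<\ell}h^2p+A(0)\int_{|x|>\ell}h^2p .$$

We compensate these two terms with two disjoint families of pairs in $\mathcal E$ that have not yet been used.

The pairs $|x|<1$, $|y|>\ell$ contribute at least

$$\int_{-1}^1\phi\,h^2p-2\int_{|y|>\ell}p(y)h(y)\int_{-1}^1w(y-x)h(x)p(x)\,dx\,dy .$$

The function $\phi$ is even, and $\phi''$ is negligible on $[-1,1]$. Indeed, the nonzero break points of $w$ are of order $a$, where $p$ and $p'$ are negligible. The first term is thus at least $\phi(0)\int_{|x|<\ell}h^2p$, up to a negligible multiple of $\|h\|_*^2$.

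In the second term, integrate by parts in $x$, using the primitive $Z$ of $hp1_{[-\ell,\ell]}$. The inner integral is bounded by $C\|h\|_*+C\sum_b|(Z1_{[-1,1]})(y-b)|$. Hardy's inequality gives $\|Z\|_{L^2(-1,1)}\le C\|h\|_*$. By Cauchy–Schwarz, the second term is a negligible multiple of $\|h\|_*^2$.

Next consider jumps from $|y|>\ell$ towards the origin, of length between $\ell/4$ and $\ell/2$. Since $[h(y)-h(x)]^2\ge h(y)^2/2-h(x)^2$, they contribute at least

$$\frac\ell8\,w(\ell/4)\int_{|y|>\ell}h^2p,$$

up to a negligible multiple of $\|h\|_*^2$. Now $w(\ell/4)\ge\varepsilon$ and $A(0)=\int wp\le Cw(\ell/4)$. The coefficient above therefore exceeds $A(0)+\varepsilon$ for large $a$. This proves (D1), and hence (D3), on the line.

### 4. Verification of the hypotheses

Near the origin,

$$A(x)=e^{U(x)}\int_\Omega w(x-y)p(y)\,dy-\int_{-|x|}^{|x|}w(y-x)\big(e^{U(x)-U(y)}-1\big)dy .$$

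The first term is even and has a Lipschitz second derivative. The second has derivative $O(x^2)$. Thus $R'=-2r_2x+O(x^2)$, with

$$2r_2=(w*p)''(0)+U''(0)\int wp,\tag{D4}$$

where $p=0$ outside $\Omega$. Together with (D3), this proves (H2), with $r_2\ge c\varepsilon$. Assumption (H3) is immediate.

If $\int_\Omega h_0p=0$, write $h_0=h+m$, with $h$ as in (D1) and $m$ constant. Then

$$Q(h_0p)=\mathcal E(h)-A(0)\int h^2p+A(0)m^2\int p\ge c_a\|h_0\|_*^2$$

for some $c_a>0$. Since $V\le C_a(1-p)$, we have $\Theta<1$.

The integral $\int e^{-|U(x)-U(y)|/2}dy$ is bounded in $x$, so the Schur test gives $F\ge-\|S\|\ge-C/a$. This exceeds $-r_0$ for large $a$, because $r_0\to1$.

Finally, $U'(0)=0$ and $(w*p)''(0)=2w'(0^+)+O(a^{-3})$. By (D3), the sum in (2) is negligible. Inserting (D4) into (2), and using $r_2\ge c\varepsilon$, gives the stated limits of $g$. They lie in $[0,2)$, which proves Theorem 3.

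### 5. A critical example

Let $L<\infty$ and let $w$ be a positive constant on $[-2L,2L]$, with $U$ as in Theorem 3. Then $A(x)-A(0)\asymp1-p(x)$, $S\ge0$ and $g=0$. On odd functions, $Q=\|\cdot\|_V^2$. On even functions, $Q=4w(0)K_0$, and only the last term of (D2) survives. In $\mathcal X$, this term vanishes exactly for constant $h$. Hence $\Theta=1$, and the kernel is spanned by $P_\infty\notin\mathcal H$. Theorem 1(ii) applies, with $\gamma=0$.

## Appendix E: Harmonic potential with exponential jumps

Put $b=1/a\le1/3$ and $M(t)=\int_0^\infty e^{-ty-y^2/2}dy$. For $x\ge0$, direct integration gives

$$A(x)=\tfrac12\big[1-e^{-2bx}+b(1+e^{-2bx})M(b+x)\big].$$

Since $M'=tM-1$, the derivative $A'(x)$ has the sign of $x\coth(bx)+b-1/M(b+x)$. For $t\ge0$,

$$(t+1)M(t)-1=\int_0^\infty(1-y)e^{-ty-y^2/2}dy>0,$$

because the mean of $y$ under this weight is at most $\sqrt{2/\pi}$. Hence $A'(x)>0$ whenever $2bx/(e^{2bx}-1)\ge b$, and in particular for $0<2bx\le1.9$. For $2bx\ge1.9$,

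$$A(x)>\tfrac12(1-e^{-1.9})>0.425>\tfrac13\sqrt{\pi/2}\ge A(0).$$

The expansion leading to (D4) holds for every $a$ and gives $r_2>0$. This proves (H2).

## References

[1] N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller and E. Teller, J. Chem. Phys. **21**, 1087 (1953).

[2] P. Diaconis, G. Lebeau and L. Michel, Invent. Math. **185**, 239 (2011).

[3] C. Andrieu, A. Lee, S. Power and A. Q. Wang, *Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles*, arXiv:2211.08959.

[4] J. S. Liu, Stat. Comput. **6**, 113 (1996).

[5] G. Wang, Bernoulli **28**, 2012 (2022).

[6] A. D. Chepelianskii, S. N. Majumdar, H. Schawe and E. Trizac, *Metropolis Monte Carlo sampling: convergence, localization transition and optimality*, arXiv:2207.10488.

[7] A. D. Chepelianskii, S. N. Majumdar, H. Schawe and E. Trizac, *Singular relaxation of a random walk in a box with a Metropolis Monte Carlo dynamics*, arXiv:2303.08535.

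[8] A. Patrón, A. D. Chepelianskii, A. Prados and E. Trizac, *On the optimal convergence rate for the Metropolis algorithm in one dimension*, arXiv:2402.11267.

[9] J. L. Vázquez and E. Zuazua, J. Funct. Anal. **173**, 103 (2000).

[10] W. Kirsch and B. Simon, Ann. Phys. **183**, 122 (1988).

[11] V. Efimov, Phys. Lett. B **33**, 563 (1970).

[12] D. Yafaev, *The discrete spectrum in the singular Friedrichs model*, arXiv:math-ph/9806009.

[13] D. I. Borisov, A. L. Piatnitski and E. A. Zhizhina, arXiv:2201.04511 and arXiv:2311.08906.

[14] D. Damanik, D. Hundertmark and B. Simon, *Bound states and the Szegő condition for Jacobi matrices and Schrödinger operators*, arXiv:math-ph/0208035.

[15] *NIST Digital Library of Mathematical Functions*, §15.8.
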